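# The Phase Transition of L1 Dictionary Learning over the Orthogonal Group

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many samples make an orthogonal $n\times n$ dictionary a strict local minimizer of the L1 objective over the orthogonal group. For Bernoulli-Gaussian coefficients of any fixed density $\theta$, there is a phase transition at $L=\alpha_{\rm id}(\theta)\,n$ samples, with $\alpha_{\rm id}$ given by a scalar minimization. Above it, the objective grows linearly throughout an operator-norm ball of dimension-free radius, and this ball contains no other KKT point. Below it, local identifiability fails. We also find the exact sample ratio at which the normalized KKT residual begins to vanish. These results correct the logarithmic sample bound stated by Li, Zhu, Wakin and Tang, and replace the known sufficient conditions of order $n\log n$ by matching upper and lower bounds.**

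## I. Introduction

Sparse representation over a dictionary goes back to Mallat and Zhang [1], and learning the dictionary from data to Olshausen and Field [2]. Given samples $Y\in\mathbb R^{n\times L}$, one seeks a factorization $Y=DX$ with $X$ sparse. A basic test of a learning criterion is whether the generating dictionary is a strict local minimizer. We call this property *local identifiability*.

Li, Zhu, Wakin and Tang [3] studied this question for $\ell_1$ minimization with orthogonal $D$. Here we find the exact threshold for their problem. The main difficulty is that orthogonality couples all the atoms. Optimality becomes a single linear feasibility problem with about $n^2/2$ equations, whose coefficients and constraints come from the same random matrix.

**Notation** We write $\mathcal O_n$ for the orthogonal group, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and entrywise $\ell_1$ norms. For a matrix $A$ with rows $a_i$, let $\|A\|_{2,1}=\sum_i\|a_i\|_2$. The matrix $A_{II}$ agrees with $A$ on $I\times I$ and is zero elsewhere. "Skew" means skew-symmetric. The subdifferential of $\|\cdot\|_1$ at $W$ is $\operatorname{sign}(W)$. "Whp" means with probability tending to one, and $o_P(t_n)$ is a quantity whose ratio to $t_n$ tends to zero in probability. Positive constants $c,C$ do not depend on $n$ and may change between lines.

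## II. Problem Formulation

### A. Data model and learning algorithm

The data are $Y=D_\sharp X_\sharp$, with $D_\sharp\in\mathcal O_n$ and $X_\sharp\in\mathbb R^{n\times L}$ sparse. Minimizing $\|X\|_1$ subject to $Y=DX$ and $D\in\mathcal O_n$ is the same as solving

$$\operatorname*{minimize}_{D\in\mathcal O_n}\ \|D^\top Y\|_1. \tag{1}$$

Our results therefore apply to both formulations in [3].

## III. Main Results

*KKT conditions:* As derived in [3], $D$ is a Karush-Kuhn-Tucker (KKT) point of (1) exactly when the residual

$$\operatorname{res}(D)=\min_{Z\in\operatorname{sign}(W)}\|ZW^\top-WZ^\top\|_F,\qquad W=D^\top Y,$$

is zero. In the model below, $\operatorname{res}(D)\le Cn^{3/2}$ whp when $L$ is proportional to $n$.

### A. Local identifiability

**Assumption 1.** *The density $\theta\in(0,1)$ is fixed, and $X_\sharp=B\odot G$ with $B,G$ independent. The entries of $B$ are iid $\mathrm{Ber}(\theta)$. The entries of $G$ are iid, symmetric and subgaussian, with a fixed law of unit variance and bounded density.*

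Put $\kappa=1-(\mathbb E|G_{11}|)^2>0$. The Bernoulli-Gaussian model of [3] has $\kappa=1-2/\pi$. With $g\sim N(0,1)$, define

$$\delta=\min_{\tau\ge0}\Big\{\theta(1+\kappa\tau^2)+(1-\theta)\,\mathbb E(|g|-\tau)_+^2\Big\}\in(0,1), \tag{2}$$

$$\alpha_{\rm KKT}=\begin{cases}2\delta,&\delta\le\frac12,\\[2pt] \dfrac1{2(1-\delta)},&\delta\ge\frac12,\end{cases}\qquad\quad \alpha_{\rm id}=\max\{1,\alpha_{\rm KKT}\}.$$

**Theorem 1.** *Let Assumption 1 hold, and let $n\to\infty$ with $L/n\to\alpha\in[0,\infty]$.*

*(a) If $\alpha>\alpha_{\rm id}$, there is $c>0$ such that the following holds whp. Every $D\in\mathcal O_n$ with $\|D-D_\sharp\|\le c$ satisfies*

$$\|D^\top Y\|_1-\|D_\sharp^\top Y\|_1\ \ge\ cL\sum_{i=1}^n\|(D-D_\sharp)e_i\|_2. \tag{3}$$

*Moreover, $D_\sharp$ is a KKT point, and it is the only one in this ball.*

*(b) If $\alpha<\alpha_{\rm id}$, then whp $D_\sharp$ is not a strict local minimizer of (1).*

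**Theorem 2.** *Let Assumption 1 hold, and let $n\to\infty$ with $L/n\to\alpha\in(0,\infty)$.*

*(a) If $\alpha>\alpha_{\rm KKT}$, then $\operatorname{res}(D_\sharp)=o_P(n^{3/2})$.*

*(b) If $\alpha<\alpha_{\rm KKT}$, then whp $\operatorname{res}(D_\sharp)\ge cn^{3/2}$ and $D_\sharp$ is not a local minimizer.*

Approximate values for the Bernoulli-Gaussian model are as follows.

| $\theta$ | 0.1 | 0.2 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| $\alpha_{\rm KKT}$ | 0.45 | 0.76 | 1.85 | 4.51 | 33.1 |
| $\alpha_{\rm id}$ | 1 | 1 | 1.85 | 4.51 | 33.1 |

The thresholds coincide for $\theta$ above about $0.29$, where they also give the threshold for the exact KKT conditions. In the window $\alpha_{\rm KKT}<\alpha\le1$ we prove that the normalized residual vanishes, but do not decide whether the residual is exactly zero. Local identifiability is settled for every $\theta$ and every $\alpha\ne\alpha_{\rm id}$.

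### B. Related work

- Theorems 1 and 2 of [3] state that $D_\sharp$ is a KKT point with probability at least $1-8n^2e^{-c(\theta)L}$. Our Theorem 2(b) shows that this is false. Their step (13) allows a different subgradient for each pair of rows, whereas one matrix $Z$ must serve all pairs. Their argument shows that each scalar KKT equation is solvable separately.
- The closest valid guarantees we know are those of Gribonval and Schnass [4], Wu and Yu [5], and Wang, Wu and Yu [6]. They constrain the atoms only to have unit norm, so the optimality condition splits into $n$ conditions, one per atom. They imply local identifiability for (1) when $L\ge C(\theta)n\log n$, and [6] observes linear scaling numerically. The region of minimality for the population objective in [6] has constant Frobenius radius. Our ball reaches Frobenius distance of order $\sqrt n$.
- Global guarantees are known for a volume criterion [7] and for recovering one atom at a time [8], [9]. They do not give a threshold for (1). We make no global claim.
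- With $\kappa=1$, formula (2) is the Donoho-Tanner curve [10] in the form given in [11]. Universality results such as [12], [13] take the sensing operator independent of the signal, while here it is a function of the signal. We follow [12] in pairing an approximate certificate with an injectivity estimate.
- Our graph expansion adapts those of [14]–[16] to two roots. The fixed-point construction uses ideas of Bolthausen [17] and of orthogonal approximate message passing [18]. A related Gaussian equivalence is conjectured for matrix denoising in [19]. Using sharp growth to exclude nearby stationary points follows [20].

## IV. Proof

Let $X=X_\sharp/\sqrt\theta$, which has entries of unit variance. Let $S\in\{0,\pm1\}^{n\times L}$ be its sign pattern, and let $\Xi$ be an independent standard Gaussian $n\times L$ matrix. Define

$$\mathcal TU=UX^\top-XU^\top,\qquad \Phi(A)=\sum_{(i,k):X_{ik}=0}|(AX)_{ik}|,\qquad F(A)=\langle S,AX\rangle+\Phi(A).$$

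For skew $A$, the number $F(A)$ is the right derivative of $\|e^{tA}X\|_1$ at $t=0$, and

$$\langle U,AX\rangle=\tfrac12\langle\mathcal TU,A\rangle,\qquad F(A)=\max_{Z\in\operatorname{sign}(X)}\tfrac12\langle\mathcal TZ,A\rangle. \tag{4}$$

The theorems rest on three lemmas, proved in the appendix. In all three, $L/n\to\alpha\in(0,\infty)$.

**Lemma 1.** *(a) If $\alpha>\alpha_{\rm KKT}$, there are constants $\epsilon,\sigma>0$ and matrices $Z=Z(X,\Xi)\in\operatorname{sign}(X)$, with $|Z_{ik}|\le1-\epsilon$ wherever $X_{ik}=0$, such that $\|\mathcal T(Z-\sigma\Xi)\|_F=o_P(n^{3/2})$.*

*(b) If $\alpha<\alpha_{\rm KKT}$, then whp some skew $A$ has $\|A\|_F\le C\sqrt n$ and $F(A)\le-cn^2$.*

**Lemma 2.** *If $\alpha>\alpha_{\rm KKT}$, then uniformly over skew $A$,*

$$F(A)\ge\epsilon\Phi(A)-o_P(n)\|A\|_{2,1},\qquad \Phi(A)\ge\sigma\langle\Xi,AX\rangle-o_P(n)\|A\|_{2,1}.$$

**Lemma 3.** *If $\alpha>\alpha_{\rm id}$, then whp $\Phi(A)\ge cn\|A\|_{2,1}$ for all skew $A$.*

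The intuition is that the tangent space $\{AX:A\text{ skew}\}$ behaves like a uniformly random subspace orthogonal to $X$. Its dimension, divided by $nL$, tends to

$$\rho=\frac{1-(1-\alpha)_+^2}{2\alpha}\in(0,1).$$

The descent directions orthogonal to $X$ have relative statistical dimension $\delta$, so the transition should occur at $\rho+\delta=1$. Note that $\rho$ decreases strictly in $\alpha$ and equals $1-\delta$ at $\alpha_{\rm KKT}$.

### A. Proof of Theorem 1

(a) We first show that whp

$$F(A)\ge cL\|A\|_{2,1}\quad\text{for all skew }A. \tag{5}$$

For finite $\alpha$, this follows from Lemmas 2 and 3.

For $\alpha=\infty$, split the columns into blocks $X_j$ of width $\lfloor2\alpha_{\rm id}n\rfloor$ and a remainder. The function $F$ is additive over blocks. Let $m_j$ be the minimum of $F(A)/(n\|A\|_{2,1})$ for block $j$. Then $m_j\ge c$ whp, and always $m_j\ge-C\|X_j\|/\sqrt n$, a quantity with bounded second moment. Hence $\mathbb E(c-m_j)_+\to0$, and the average of the $m_j$ exceeds $c/2$ whp by Markov's inequality. The remainder contributes at least $-Cn\|A\|_{2,1}$ whp, so (5) holds.

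By (4), (5) and convex separation, $0\in\mathcal T(\operatorname{sign}(X))$. Thus $D_\sharp$ is a KKT point.

Put $Q=D^\top D_\sharp=I+\Delta$. Orthogonality gives $\Delta=A-\frac12\Delta\Delta^\top$ with $A$ skew, and $\|\Delta\Delta^\top\|_{2,1}\le\|\Delta\|\|\Delta\|_{2,1}$. Whp $\|X\|\le C\sqrt L$, so $\|MX\|_1\le CL\|M\|_{2,1}$ for all $M$. By convexity,

$$\|QX\|_1-\|X\|_1\ge F(A)-CL\|\Delta\|\|\Delta\|_{2,1}\ge c'L\|\Delta\|_{2,1}$$

once $\|\Delta\|$ is below a small constant. Since $\Delta=(D-D_\sharp)^\top D_\sharp$, this is (3).

Suppose $D$ is a KKT point. With $W=QX$, choose $Z\in\operatorname{sign}(W)$ such that $ZW^\top$ is symmetric. Then

$$\|X\|_1\ge\langle Z,Q^\top W\rangle=\langle ZW^\top,I-\tfrac12\Delta\Delta^\top\rangle\ge\|W\|_1-CL\|\Delta\|\|\Delta\|_{2,1}.$$

For small $\|\Delta\|$, the last two displays force $\Delta=0$.

(b) If $\alpha<1$, then $\ker X^\top$ eventually has dimension at least two, and rotating within it leaves the objective unchanged. Otherwise $1\le\alpha<\alpha_{\rm KKT}$, and Lemma 1(b) gives a descent direction. ∎

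### B. Proof of Theorem 2

(a) Let $Z^\pm=Z(X,\pm\Xi)$ be as in Lemma 1(a). Their average $Z^0$ lies in $\operatorname{sign}(X)$, and $\|\mathcal TZ^0\|_F=o_P(n^{3/2})$.

(b) The matrix $A$ of Lemma 1(b) is a descent direction. By (4), every $Z\in\operatorname{sign}(X)$ satisfies $\|\mathcal TZ\|_F\ge2|F(A)|/\|A\|_F\ge cn^{3/2}$. ∎

## Appendix

### A. Technical Tools

Standard concentration inequalities and Sudakov's minoration are used as in [21].

**Lemma 4.** *Let $L/n\to\alpha\in(0,\infty)$. There are $c_0,C>0$, and for each $\eta>0$ there is $\gamma>0$, such that the following hold whp.*

*(i) $\|X\|,\|\Xi\|\le C\sqrt n$. In particular, $\Phi$ is $Cn$-Lipschitz for $\|\cdot\|_{2,1}$.*

*(ii) If $\alpha>1$, then $\|X^\top a\|_1\ge c_0n\|a\|_2$ for all $a$.*

*(iii) For every $i$ and every unit vector $a$ with at most $\gamma n$ nonzero entries and zero $i$th entry,*

$$\Big|\sum_kS_{ik}(X^\top a)_k\Big|\le\eta n,\qquad\Big|\sum_k\Xi_{ik}(X^\top a)_k\Big|\le\eta n,\qquad\sum_{k:X_{ik}=0}|(X^\top a)_k|\ge c_0n.$$

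*(iv) Every $W\in\mathbb R^{n\times L}$ of rank at most $\gamma n$ satisfies $\sum_{X_{ik}=0}|W_{ik}|\ge(1-\theta)\|W\|_1-\eta n\|W\|_F$.*

*Proof.* Part (i) is standard.

(ii) By [22, Thm. 1.1], an $N\times n$ matrix with $N\ge n$ and iid standardized subgaussian entries satisfies
$$\mathbb P\big(s_{\min}\le t(\sqrt N-\sqrt{n-1})\big)\le(Ct)^{N-n+1}+e^{-cN}.$$
For small $\gamma_1$, a union bound shows that $s_{\min}\ge c\sqrt n$ after deleting any $\lceil\gamma_1n\rceil$ rows of $X^\top$. Deleting that many of the largest coordinates of $X^\top a$ leaves Euclidean norm at most $\|X^\top a\|_1/\sqrt{\gamma_1n}$. This gives (ii).

(iii) For fixed $i,a$, each sum has iid terms of bounded subexponential norm. The first two sums are centered. The third has mean at least $cn$, since $(X^\top a)_k$ has unit variance and bounded fourth moment. By (i), all three are $Cn$-Lipschitz in $a$. Apply Bernstein's inequality on a $t$-net of size $\binom n{\lfloor\gamma n\rfloor}(3/t)^{\gamma n}$, choosing first $t$ and then $\gamma$ small.

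(iv) For fixed $W$ with $\|W\|_F=1$, Hoeffding's inequality bounds the probability of a downward deviation $\eta n/2$ by $e^{-\eta^2n^2/2}$. The deviation is $\sqrt{nL}$-Lipschitz in $W$. Unit-norm matrices of rank at most $\gamma n$ have a $t$-net of size $(9/t)^{(n+L+1)\gamma n}$ [23, Lemma 3.1]. Again choose $t$ and then $\gamma$. ∎

### B. Proof of Lemma 1

Define $KU=n^{-1}(\mathcal TU)X$. By (4),

$$\langle U,KU'\rangle=\tfrac1{2n}\langle\mathcal TU,\mathcal TU'\rangle. \tag{6}$$

So $K$ is positive semidefinite, and $\|K\|\le C$ whp. We construct a limit of $K$, solve the problem in the limit, and transfer the solution back.

**Diagrams** The triples $\omega_{ik}=(X_{ik},S_{ik},\Xi_{ik})$ are iid copies of $\omega=(x,s,\xi)$. Choose orthonormal polynomials $h_0=1$, $h_1=x$, $h_2=\xi$, $h_3,\dots$ spanning the polynomials in $\omega$.

A *diagram* $H$ is a finite simple bipartite graph with vertices of type row or column, edge labels $m(e)\ge1$, and two distinct roots. The other vertices are *inner*. Set $N_w=n$ for a row vertex $w$ and $N_w=L$ for a column vertex. Define

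$$M_H(u,v)=\prod_{w\text{ inner}}N_w^{-1/2}\ \sum_\varphi\prod_eh_{m(e)}(\omega_{\varphi(e)}).$$

Here $\varphi$ ranges over type-preserving injections into the row and column indices that send the roots to $u,v$.

We use one counting bound. A sum of this form, with any number of pinned vertices and with $d$ free vertices of which $d_0$ are isolated, satisfies

$$\Big\|\sum_\varphi\prod_eh_{m(e)}(\omega_{\varphi(e)})\Big\|_{L^q}=O(n^{(d+d_0)/2})\quad\text{for each fixed }q. \tag{7}$$

Indeed, the isolated vertices contribute $O(n^{d_0})$. Remove them and expand an even moment $q$. In a nonzero term, every free index must occur in at least two of the $q$ factors, since the $h_m$ are centered. There are $O(n^{q(d-d_0)/2})$ such terms, each bounded.

We define *cores* and *strands* together by recursion. Each has one root of each type.

- A *bundle* $(m;\Pi_1,\dots,\Pi_p)$ consists of $p\ge0$ strands glued at their roots, together with an edge of label $m$ between the roots, absent if $m=0$. It is a *core* if $m+p\ge2$.
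- For a core $\Gamma$, form $\Gamma_{a,b}$ by attaching paths of label-1 edges, of lengths $a$ and $b$, at its row and column roots. The far ends become the roots. This diagram is a *strand* if $a+b$ is even and positive.

By induction, a core is connected and stays connected when either root is deleted. A strand has no edge between its roots, and its inner vertices form a nonempty connected set adjacent to both roots. Also,

$$\text{no root of a core is a leaf whose edge has label 1.} \tag{8}$$

**Entrywise products** Let $\Gamma=(m;\Pi_1,\dots,\Pi_p)$ be a bundle and $\Pi$ a strand. We claim that, entrywise and in every $L^q$,

$$M_\Gamma\odot M_\Pi=M_{\Gamma+\Pi}+|\mathrm{Aut}\,\Pi|\sum_{j:\Pi_j\cong\Pi}M_{\Gamma-\Pi_j}+O(n^{-1/2}). \tag{9}$$

Here $\pm$ adds or removes a strand, and isomorphisms preserve roots, types and labels.

To prove this, sort pairs of injections by which inner vertices receive equal indices, and merge those vertices. On each doubled edge, expand $h_mh_{m'}$ in the basis. The constant term erases the edge and has coefficient $\mathbf 1_{m=m'}$. Only merged vertices can become isolated. If $d$ vertices are merged and $d_0$ become isolated, (7) bounds the term by $O(n^{(d_0-d)/2})$.

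A leading term therefore has all merged vertices isolated. Every edge at such a vertex is then doubled with an equal label, so its inner neighbors are merged too. By connectedness, either nothing is merged, or the merging is an isomorphism of $\Pi$ onto one $\Pi_j$. In the second case, summing over the isolated vertices cancels their normalization up to a factor $1+O(1/n)$. This proves (9).

**The limit space** For each isomorphism class of strands, take a Gaussian $g_\Pi\sim N(0,|\mathrm{Aut}\,\Pi|)$, independent of the others and of $\omega$. Let $\mathcal H$ be the $L^2$ space of these variables. It has the orthogonal basis

$$f_\Gamma=h_m(\omega)\,{:}g_{\Pi_1}\cdots g_{\Pi_p}{:}$$

indexed by bundles, where the colons denote the Wick (Hermite) product [14]. Thus

$$\mathcal H=\operatorname{span}(1,x)\oplus\mathcal N\oplus\mathcal G,$$

where $\mathcal N$ is the closed span of the $f_\Gamma$ over cores and $\mathcal G$ is the closed span of the $g_\Pi$.

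For a polynomial $f$, let $f^{(n)}$ be the matrix whose $(i,k)$ entry is obtained by substituting $\omega_{ik}$ for $\omega$ and $M_\Pi(i,k)$ for $g_\Pi$. Since (9) is the Wick recursion, $f_\Gamma^{(n)}=M_\Gamma+O(n^{-1/2})$. A bundle with at least one edge has no isolated vertex, so (7) with no pinned vertices shows that the average entry of $M_\Gamma$ is $O(1/n)$. Hence

$$\frac1{nL}\sum_{i,k}f^{(n)}_{ik}\to\mathbb Ef\quad\text{in probability, for every polynomial }f. \tag{10}$$

For a sequence of random matrices $U$ and $u\in\mathcal H$, write $U\leadsto u$ if for each $\eta>0$ some polynomial $f$ satisfies $\|u-f\|<\eta$ and, whp, $\|U-f^{(n)}\|_F<\eta\sqrt{nL}$. This relation is linear and has three further properties.

1. If $U\leadsto u$ and $U'\leadsto u'$, then $\langle U,U'\rangle/(nL)\to\mathbb Euu'$ in probability, by (10). In particular, limits are unique.
2. Every $u\in\mathcal H$ is a limit. Take polynomials $f_j\to u$ and $U=f_{j(n)}^{(n)}$, with $j(n)\to\infty$ slowly enough.
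3. If $\psi(s,t)$ is Lipschitz in $t$ and $U\leadsto u$, then $\psi(S,U)\leadsto\psi(s,u)$, where $\psi$ acts entrywise.

For the third property, we may assume $u$ is a polynomial and $U=u^{(n)}$. The joint law of $\omega$ and finitely many $g_\Pi$ is determined by its moments. So (10) extends to continuous functions of polynomial growth in these variables. Apply it to $(\psi(s,u)-f)^2$, with $f$ a polynomial close to $\psi(s,u)$.

**Matrix products** Let $H=\Gamma_{a,b}$ with $\Gamma$ a core and $a,b\ge0$ arbitrary. Let $r$ be the root on the side of $a$. Multiplication by $X/\sqrt n$ or its transpose at $r$ gives $n^{-1/2}\sum_uX_{\{u',u\}}M_H(u,v)$, where $X_{\{u',u\}}$ is the entry joining the two indices. Each injection falls into one of three cases.

- *The index $u'$ is unused.* These terms give $\sqrt{N_r/n}\,M_{\Gamma_{a+1,b}}$.
- *It is the index of an inner vertex $w$.* Now $w$ is pinned and $r$ is free. By (7), the term is $O(n^{-1/2})$ unless $r$ becomes isolated. That requires the only edge at $r$ to be $rw$, with label 1. By (8), this happens exactly when $a\ge1$ and $w$ is next on the path. The leading contribution is $N_r(nN_w)^{-1/2}M_{\Gamma_{a-1,b}}$.
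- *It equals $v$.* This affects only diagonal entries. The vertex $r$ is never a leaf joined to the other root by label 1, so these entries are $O(1)$ by (7).

All errors are $o_P(n)$ in Frobenius norm, and remain so after further multiplication by $X/\sqrt n$. The same rule holds at the other root.

Each term of $KU=n^{-1}(UX^\top X-XU^\top X)$ consists of two such multiplications. So for even $a+b$, the matrix $KM_{\Gamma_{a,b}}$ is, up to $o_P(n)$, a finite combination of the $M_{\Gamma_{a',b'}}$ with $a'+b'$ even. The coefficients converge and *do not depend on $\Gamma$*.

Since $\|K\|\le C$, continuous extension gives a bounded positive semidefinite operator $\mathcal K$ on $\mathcal N\oplus\mathcal G$ such that $U\leadsto u$ implies $KU\leadsto\mathcal Ku$. Moreover, there are numbers $\mu_j$ with

$$\mathcal K^ju-\mu_ju\in\mathcal G\qquad\text{for all }u\in\mathcal N.$$

All unit vectors of $\mathcal N$ therefore have the same spectral measure $\mu$.

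To identify $\mu$, take $u=\xi$. Since $\Xi$ is independent of $K$, we have $\mu_j=\lim\operatorname{tr}(K^j)/(nL)$. The nonzero eigenvalues of $K$ are those of $A\mapsto(AXX^\top+XX^\top A)/n$ on skew matrices. That map has eigenvalues $\lambda_i+\lambda_l$ for $i<l$, where the $\lambda_i$ are the eigenvalues of $XX^\top/n$. By the Marchenko-Pastur theorem [24], their empirical law tends to a compactly supported law $\nu$ with $\nu(\{0\})=(1-\alpha)_+$. Thus

$$\mu_j=\frac1{2\alpha}\iint(\lambda+\lambda')^j\,d\nu\,d\nu\quad(j\ge1),\qquad\text{so}\qquad\mu((0,\infty))=\rho.$$

Let $\mathcal P$ project onto the closure of the range of $\mathcal K$. Then $\langle u,\mathcal Pu\rangle=\rho\|u\|^2$ on $\mathcal N$. By polarization, $\mathcal Pu-\rho u\in\mathcal G$, and its squared norm is $\rho(1-\rho)\|u\|^2$. Hence

$$\mathcal Pu=\rho u+\sqrt{\rho(1-\rho)}\,\mathcal Ju\qquad(u\in\mathcal N) \tag{11}$$

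for a linear isometry $\mathcal J:\mathcal N\to\mathcal G$.

**A fixed point** Let $f(\omega,t)$ be Lipschitz in $t$, with derivative $f'$ in $t$. Take expectations with $t\sim N(0,1)$ independent of $\omega$. Suppose that

$$\mathbb Ef=\mathbb Exf=0,\qquad b:=\mathbb Ef'>0,\qquad\mathbb Ef'^2<\mathbb Ef^2<\infty. \tag{12}$$

*Claim. If $b^2=\rho\,\mathbb Ef^2$, some unit $g\in\mathcal G$ has $f(\omega,g)\in\ker\mathcal K$. If $b^2=(1-\rho)\mathbb Ef^2$, some unit $g\in\mathcal G$ has $f(\omega,g)\in\overline{\operatorname{ran}\mathcal K}$.*

Put $\phi=f-bt$ and $v^2=\mathbb E\phi^2=\mathbb Ef^2-b^2$. For unit $g\in\mathcal G$, Gaussian integration by parts shows that $\phi(\omega,g)$ is orthogonal to $\mathcal G$. It is also orthogonal to $1$ and $x$, so it lies in $\mathcal N$. Expand $\phi$ in Hermite polynomials of $t$, and use $1-q^j\le j(1-q)$ with $q=\mathbb Eg\tilde g$. For unit $g,\tilde g\in\mathcal G$ this gives

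$$\|\phi(\omega,g)-\phi(\omega,\tilde g)\|^2\le(\mathbb Ef'^2-b^2)\|g-\tilde g\|^2.$$

By (12), both maps $g\mapsto\pm\mathcal J\phi(\omega,g)/v$ are strict contractions of the unit sphere of $\mathcal G$, so each has a fixed point. In the first case of the claim, take $\mathcal J\phi=-vg$. Then (11) gives $(I-\mathcal P)\phi=(1-\rho)f$. In the second, take $\mathcal J\phi=vg$, which gives $\mathcal P\phi=\rho f$. This proves the claim.

**Putting together** Let $\tau>0$ be the minimizer in (2). Let $\chi(t)$ be the projection of $t$ onto $[-\tau,\tau]$, let $\zeta(t)=t-\chi(t)$, and let $p=\mathbb P(|g|\le\tau)$. Stationarity in (2) reads

$$\theta\kappa\tau=(1-\theta)\mathbb E|\zeta|. \tag{13}$$

Using $\mathbb Et\chi=p$, $\mathbb Et\zeta=1-p$ and $\chi\zeta=\tau|\zeta|$, we obtain

$$1-\delta=(1-\theta)p=\theta\kappa\tau^2+(1-\theta)\mathbb E\chi^2.$$

Set $y=s-x\,\mathbb E|x|$. It vanishes when $x=0$, and satisfies $\mathbb Ey=\mathbb Exy=0$ and $\mathbb Ey^2=\mathbb Esy=\theta\kappa$.

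(a) Here $\rho<1-\delta$. Take $f=y+\beta(1-s^2)\chi(t)/\tau-\sigma\xi$. Then

$$b=\frac{\beta(1-\delta)}\tau,\qquad\mathbb Ef'^2=\frac{\beta^2(1-\delta)}{\tau^2},\qquad\mathbb Ef^2=\mathbb Ef'^2+(1-\beta^2)\theta\kappa+\sigma^2.$$

At $\beta=1$, $\sigma=0$ we have $b^2>\rho\,\mathbb Ef^2$. So for some $\beta=1-\epsilon\in(0,1)$, a suitable $\sigma>0$ gives equality, and (12) holds.

Take $g$ from the claim and put $z=s+\beta(1-s^2)\chi(g)/\tau$. Choose $Z\leadsto z$. By property 3, we may set $Z=S$ on the support of $X$ and clip it to $[-\beta,\beta]$ elsewhere without changing its limit. Then

$$Z-X\,\mathbb E|x|-\sigma\Xi\ \leadsto\ f(\omega,g)\in\ker\mathcal K.$$

Since $\mathcal TX=0$, identity (6) proves (a).

(b) Here $1-\rho<\delta$. Take $f=s^2t+(1-s^2)\zeta(t)-\tau'y$. Then

$$b=\mathbb Ef'^2=\delta,\qquad\mathbb Ef^2=\delta+\theta\kappa(\tau'^2-\tau^2).$$

Some $\tau'>\tau$ gives $b^2=(1-\rho)\mathbb Ef^2$, and (12) holds. The claim yields $w=f(\omega,g)\in\overline{\operatorname{ran}\mathcal K}$. By (13),

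$$\mathbb E\big[sw+(1-s^2)|w|\big]=-\theta\kappa(\tau'-\tau)<0.$$

This expectation stays negative when $w$ is replaced by a nearby $\mathcal Ku$. Take $U\leadsto u$ and $A=n^{-1}\mathcal TU$. Then $\|A\|_F\le C\sqrt n$ whp, and $AX=KU\leadsto\mathcal Ku$. By properties 1 and 3, $F(A)/(nL)$ has a negative limit. ∎

### C. Proof of Lemma 2

Let $Z^\pm=Z(X,\pm\Xi)$. Their average equals $S$ on the support of $X$ and is bounded by $1-\epsilon$ elsewhere. Their half-difference vanishes on the support and is bounded by 1. By (4) and Lemma 1(a), each of the functions $f(A)=F(A)-\epsilon\Phi(A)$ and $f(A)=\Phi(A)-\sigma\langle\Xi,AX\rangle$ satisfies

$$f(A)\ge-o_P(n^{3/2})\|A\|_F\quad\text{uniformly over skew }A. \tag{14}$$

Each also has the form $\sum_if_i(a_i)$, where $f_i$ is positively homogeneous and whp $Cn$-Lipschitz.

Fix $\eta>0$ and an integer $\ell$, and take $\gamma$ from Lemma 4. Normalize $\|A\|_{2,1}=n$. For $0\le j<\ell$, let $\lambda_j=2^j/\gamma$ and $I_j=\{i:\|a_i\|_2>\lambda_j\}$. Summing a geometric series gives $\sum_j\lambda_j|I_j|\le2n$. So some pair $(\lambda,I)=(\lambda_j,I_j)$ has $\lambda|I|\le2n/\ell$. Also $|I|\le\gamma n$.

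Let $A'=A-A_{II}$, with rows $a_i'$. Since $\sum_{i\notin I}\|a_i\|_2^2\le\lambda n$, skew symmetry gives

$$\|A'\|_F^2\le2\lambda n\le2^\ell n/\gamma,\qquad\sum_{i\in I}\|a_i'\|_2\le\sqrt{|I|\lambda n}\le n\sqrt{2/\ell}.$$

The matrices $A_{II}$ and $A'$ share only rows in $I$. Apply Lemma 4(iii) to $A_{II}$ and (14) to $A'$:

$$f(A)\ge f(A_{II})+f(A')-2Cn\sum_{i\in I}\|a_i'\|_2\ge-\big(C\eta+o_P(1)+C\ell^{-1/2}\big)n^2.$$

As $\eta$ and $\ell$ are arbitrary, the lemma follows. ∎

### D. Proof of Lemma 3

Throughout, $A$ is skew with $\|A\|_{2,1}=n$. Call $A$ *compressible* if $\|A-R\|_{2,1}\le\gamma n$ for some $R$ of rank at most $\gamma n$. The constant $\gamma$ is fixed in the first step. This split is modeled on [22].

**Compressible directions** Let $\gamma_0$ be given by Lemma 4 for $\eta=1$. Put $I=\{i:\|a_i\|_2>1/\gamma_0\}$, so $|I|\le\gamma_0n$, and put $b^2=\sum_{i\notin I}\|a_i\|_2^2$. Skew symmetry gives $\|A-A_{II}\|_{2,1}\le b\sqrt{2n}$. By Lemma 4(i) and (iii),

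$$\Phi(A)\ge c_0n\|A_{II}\|_{2,1}-Cn\|A-A_{II}\|_{2,1}\ge c_0n^2/2$$

whenever $b\le\beta_0\sqrt n$, for a small constant $\beta_0$.

Suppose instead that $b>\beta_0\sqrt n$. Fix $\beta>0$ with $4\beta^2+2\beta/\gamma_0^2\le\beta_0^2$. Then at least $2\beta n$ rows of $A$ have norm at least $2\beta$. If $\gamma\le\beta^2$, at least $\beta n$ rows of $R$ have norm at least $\beta$. Normalize these rows and set the others to zero, obtaining $R'$.

The matrix $W=R'X$ has rank at most $\gamma n$ and $\|W\|_F\le Cn$. By Lemma 4(ii), $\|W\|_1\ge c_0\beta n^2$. For small $\gamma$, Lemma 4(iv) gives $\Phi(R')\ge(1-\theta)c_0\beta n^2/2$. Finally, $\Phi(A)\ge\beta\Phi(R')-C\gamma n^2$. Fixing $\gamma$ small enough, we conclude that whp

$$\Phi(A)\ge c_1n^2\quad\text{for all compressible }A. \tag{15}$$

**One incompressible direction** Choose $\alpha'\in(\alpha_{\rm id},\alpha)$. Split $X=[X',X'']$, where $X'$ has $\lfloor\alpha'n\rfloor$ columns, and write $\Phi=\Phi'+\Phi''$ accordingly. We show that there is $c_2>0$ such that, for large $n$ and every fixed incompressible $A$,

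$$\mathbb P\big(\Phi''(A)\le c_2n^2\big)\le e^{-c_2n^2}. \tag{16}$$

Let $\Omega$ be the support of one column, and let $A_\Omega$ keep the entries of $A$ in $\Omega^c\times\Omega$. This column contributes at least $\|A_\Omega\mathbf g\|_1$ to $\Phi''(A)$, where $\mathbf g$ is the corresponding column of $G$. Since $A$ has zero diagonal, $\mathbb EA_\Omega=\vartheta A$ with $\vartheta=\theta(1-\theta)$. Let $d(\Omega)$ count the singular values of $A_\Omega$ above $\vartheta\gamma/2$.

Take $m$ independent copies $\Omega_j$, and set $\bar A=(m\vartheta)^{-1}\sum_jA_{\Omega_j}$. Bounding variances row by row gives $\mathbb E\|\bar A-A\|_{2,1}\le n/(\vartheta\sqrt m)$. For a large constant $m$, we therefore have $\|\bar A-A\|_{2,1}\le\gamma n/2$ with probability at least $1/2$.

Dropping the singular values at most $\vartheta\gamma/2$ from each $A_{\Omega_j}$ changes $\bar A$ by at most $\gamma/2$ in operator norm, hence by at most $\gamma n/2$ in $\|\cdot\|_{2,1}$. On the event above, incompressibility forces $\sum_jd(\Omega_j)>\gamma n$. Thus $\mathbb Ed(\Omega)\ge\gamma n/(2m)$.

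Changing the membership of one index in $\Omega$ alters one row and one column of $A_\Omega$, so it changes $d$ by at most 2. By the bounded differences inequality, $d(\Omega)\ge\gamma'n$ with probability at least $1-e^{-cn}$, where $\gamma'=\gamma/(4m)$.

Fix such an $\Omega$ and let $t\le\gamma'/2$. If $\|A_\Omega\mathbf g\|_1\le t^2n$, then deleting at most $tn$ coordinates leaves a vector of Euclidean norm at most $t\sqrt n$. For each of the at most $2^n$ deletions, the remaining matrix has at least $\gamma'n/2$ singular values above $\vartheta\gamma/2$. By [25, Thm. 1.1], the projection of $\mathbf g$ onto any $k$-dimensional subspace has density at most $C^k$. For a small constant $t$, it follows that

$$\mathbb P\big(\|A_\Omega\mathbf g\|_1\le t^2n\ \big|\ \Omega\big)\le2^n(Ct)^{\gamma'n/2}\le e^{-n}.$$

Each column thus contributes at least $t^2n$, except with probability $e^{-cn}$. The matrix $X''$ has $L''\ge cn$ independent columns. The probability that at least half of them fail is at most $2^{L''}e^{-cnL''/2}$, which proves (16).

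**Few directions remain** For $\eta>0$, let $\mathcal B=\{A:\Phi'(A)\le\eta n^2\}$. This set depends only on $X'$, and we may assume it is nonempty. Apply Lemma 2 to $X'$, with an independent Gaussian matrix $\Xi'$. Whp,

$$\sup_{A\in\mathcal B}\langle\Xi',AX'\rangle\le2\eta n^2/\sigma.$$

So whp over $X'$, the same bound holds for the conditional median. The supremum is $Cn^{3/2}$-Lipschitz in $\Xi'$, so by Gaussian concentration its conditional mean is at most $3\eta n^2/\sigma$.

Lemma 4(ii) gives $\|MX'\|_F\ge\|MX'\|_1/\sqrt{nL}\ge c\|M\|_{2,1}$ for every $M$. By Sudakov's minoration, any subset of $\mathcal B$ that is $rn$-separated in $\|\cdot\|_{2,1}$ has at most

$$\exp(C\eta^2n^2/r^2) \tag{17}$$

elements, with $C$ independent of $\eta$ and $r$.

**Putting together** Choose $r$ so that moving $A$ by $rn$ in $\|\cdot\|_{2,1}$ changes $\Phi''$ by at most $c_2n^2/2$ whp. Then choose $\eta$ so that (17) is at most $e^{c_2n^2/2}$.

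Condition on $X'$, and take a maximal $rn$-separated set among the incompressible elements of $\mathcal B$. By (16) and a union bound, whp $\Phi''>c_2n^2$ on this set. Hence $\Phi''\ge c_2n^2/2$ on all incompressible elements of $\mathcal B$. Together with (15) and the definition of $\mathcal B$, this gives

$$\Phi(A)\ge\min\{c_1,\ \eta,\ c_2/2\}\,n^2$$

for every skew $A$ with $\|A\|_{2,1}=n$. ∎

## References

[1] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Process.*, 1993.

[2] B. Olshausen and D. Field, "Emergence of simple-cell receptive field properties by learning a sparse code for natural images," *Nature*, 1996.

[3] Q. Li, Z. Zhu, M. Wakin, and G. Tang, "The local geometry of orthogonal dictionary learning using L1 minimization," *Asilomar Conf. Signals, Systems, and Computers*, 2019.

[4] R. Gribonval and K. Schnass, "Dictionary identification: sparse matrix-factorisation via ℓ1-minimisation," *IEEE Trans. Inf. Theory*, 2010.

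[5] S. Wu and B. Yu, "Local identifiability of ℓ1-minimization dictionary learning: a sufficient and almost necessary condition," *JMLR*, 2018.

[6] Y. Wang, S. Wu, and B. Yu, "Unique sharp local minimum in ℓ1-minimization complete dictionary learning," *JMLR*, 2020.

[7] J. Hu and K. Huang, "Global identifiability of ℓ1-based dictionary learning via matrix volume optimization," *NeurIPS*, 2023.

[8] J. Sun, Q. Qu, and J. Wright, "Complete dictionary recovery over the sphere I," *IEEE Trans. Inf. Theory*, 2017.

[9] Y. Bai, Q. Jiang, and J. Sun, "Subgradient descent learns orthogonal dictionaries," arXiv:1810.10702.

[10] D. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, 2009.

[11] D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp, "Living on the edge: phase transitions in convex programs with random data," *Inf. Inference*, 2014.

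[12] M. Bayati, M. Lelarge, and A. Montanari, "Universality in polytope phase transitions and message passing algorithms," *Ann. Appl. Probab.*, 2015.

[13] R. Dudeja, S. Sen, and Y. M. Lu, "Spectral universality of regularized linear regression with nearly deterministic sensing matrices," arXiv:2208.02753.

[14] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[15] C. Jones and L. Pesenti, "Fourier analysis of iterative algorithms," arXiv:2404.07881.

[16] N. Gorini, C. Jones, D. Kunisky, and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729.

[17] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington-Kirkpatrick model," *Comm. Math. Phys.*, 2014.

[18] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, 2017.

[19] Z. He, Q. Chen, J. Ma, H. Zhang, and X. Yuan, "Extensive-rank matrix denoising under i.i.d. non-Gaussian noise," arXiv:2611.29179.

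[20] D. Davis, D. Drusvyatskiy, K. MacPhee, and C. Paquette, "Subgradient methods for sharp weakly convex functions," *J. Optim. Theory Appl.*, 2018.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[22] M. Rudelson and R. Vershynin, "Smallest singular value of a random rectangular matrix," *Comm. Pure Appl. Math.*, 2009.

[23] E. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE Trans. Inf. Theory*, 2011.

[24] Z. Bai and J. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

[25] M. Rudelson and R. Vershynin, "Small ball probabilities for linear images of high-dimensional distributions," *Int. Math. Res. Not.*, 2015.
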